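\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\pazl{\textsc{pazl}\xspace}
\newcommand\pall{\textsc{pall}\xspace}
\newcommand\wta{\textsc{wta}\xspace}
\newcommand\mintra{\textsc{mintra}\xspace}
\newcommand\rndm{\textsc{rn3dm}\xspace}
\newcommand\NP{\ensuremath{\mathsf{NP}}}
\DeclareMathOperator{\subw}{subw}

\title{Periodic Scheduling on Star Routed Networks:\\ NP-Completeness and a Faster Exact Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cloud-RAN fronthaul, $n$ antennas exchange periodic datagrams of size $\tau$ with a data center. Barth, Guiraud and Strozecki asked for collision-free schedules with no buffering (\pazl) or with bounded buffering (\pall). They proved these problems \NP-complete on networks of contention depth two, and left open their main topology, the star routed network, in which all antennas share one full-duplex link.

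We prove that on star routed networks both problems are strongly \NP-complete for every fixed $\tau\geq 2$, and polynomial for $\tau=1$. For $\tau\geq2$, it is even \NP-hard to distinguish networks that need no buffering from networks in which some datagram must wait at least $\lfloor\tau/2\rfloor$ tics. This is tight up to a factor of about two, since waiting times of at most $\tau$ suffice at every load up to one. Finally, for every $\varepsilon>0$, we solve both problems on star routed networks in time $(n!)^{1/3+\varepsilon}$, up to a polynomial factor and using exponential space. The previous bounds were $4^n n!$ for \pazl and $2^n(n!)^2$ for \pall.
\end{abstract}

\section{Introduction}

In a Cloud Radio Access Network (C-RAN), the signal received by an antenna is processed in a remote data center. In every period, each antenna sends a datagram and expects an answer within a short deadline. Queues in the switches consume part of this time. Barth, Guiraud and Strozecki~\cite{BGS} proposed to remove them by planning the traffic. Each antenna is given an \emph{offset}, at which it sends in every period, and a \emph{waiting time}, during which its answer is held in the data center. These values must be chosen so that two datagrams never need the same link at the same time. The problem \pall asks for such values under latency constraints, and \pazl is the case in which nothing may wait.

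Most of~\cite{BGS} concerns \emph{star routed networks}, where the only shared resource is one full-duplex link. The hardness theorems of that article do not apply to these networks. Its conclusion asks for a proof that \pazl and \pall are \NP-hard on them, and for an exact algorithm for \pall that is as fast as the one for \pazl. This article answers both questions, the second in terms of asymptotic running time.

\subsection*{Related works}

In~\cite{BGS}, \pazl is proved \NP-complete when each route meets two contention points, and also when each contention point lies on two routes. Both reductions come from graph coloring and use an unbounded number of contention points, whereas a star routed network has two in total. For star routed networks with $n$ routes, the same article solves \pazl in time $4^nn!$ and \pall in time $2^n(n!)^2$. It solves \wta, the variant of \pall with prescribed offsets, in time $2^n$. Polynomial factors are omitted in these bounds, and we know of no later improvement on them.

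A bufferless schedule exists at load less than $1/3$~\cite{BGS}. Guiraud and Strozecki~\cite{GS} raise this to $2/5$ when there are enough routes, and to $(\sqrt5-1)/2$ for datagrams of size one. They call the problem Periodic Message Assignment and conjecture that it is \NP-hard.

Two neighboring problems are known to be hard. If the link is half-duplex, one obtains a form of coupled-task scheduling~\cite{BGS,OP}. If periodicity is dropped, one obtains the two-machine flow shop with delays and unit operations, proved \NP-hard by Yu, Hoogeveen and Lenstra~\cite{YHL}. This second analogy is pointed out in~\cite{BGS}, together with the obstacle to using it: a periodic schedule has no makespan. Our reduction starts from the matching problem of~\cite{YHL} and uses the idle time of the link to cut the period open.

\subsection*{Contributions}

All our results concern star routed networks. We write $P$ for the period and $\tau$ for the size of a datagram.

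The main result is that \textbf{\pazl and \pall are strongly \NP-complete for every fixed $\tau\geq2$} (Theorem~\ref{th:hard} and Corollary~\ref{cor:hard}). This strengthens the depth-two theorem of~\cite{BGS} and proves the conjecture of~\cite{GS}. Hardness persists when every datagram may wait $w$ tics, for any fixed $w\leq\tau-2$. The minimal latency is also \NP-hard to approximate with an additive error smaller than $\lfloor\tau/2\rfloor$.

These statements leave little room for improvement. Both problems are polynomial for $\tau=1$ (Proposition~\ref{prop:one}). If $P\geq n\tau$, a schedule with waiting times at most $\max(0,\lceil 2\tau-P/n\rceil)\leq\tau$ can always be computed in polynomial time (Theorem~\ref{th:slots}). We also solve \wta in polynomial time (Proposition~\ref{prop:wta}), so the difficulty of \pall lies in the choice of the offsets.

Last, we solve \textbf{\pall, and hence \pazl, in time $(n!)^{1/3+\varepsilon}$} up to a polynomial factor, for every $\varepsilon>0$ (Theorem~\ref{th:fpt}). This algorithm needs exponential space and is not meant for practical use.

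\subsection*{Outline}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:poly} gives the polynomial-time algorithms, and Section~\ref{sec:fpt} the exact algorithm.

\section{Modeling of the Problem}\label{sec:model}

We write $[n]=\{0,\dots,n-1\}$. Time is counted in \textbf{tics}. For $a,b\in[P]$, the \textbf{cyclic interval} from $a$ to $b$ is the set of $c\in[P]$ such that $a\leq c\leq b$ if $a\leq b$, and such that $c\geq a$ or $c\leq b$ otherwise.

A star routed network has $n$ routes $(s_i,c_1,c_2,t_i)$, for $i\in[n]$. The contention points $c_1$ and $c_2$ are the two directions of the shared link. Each arc of a route has a travel time, and the sum of these times is the length $\lambda_i$ of the route. Only two numbers per route matter, as in the canonical form of~\cite{BGS}. The \textbf{delay} $d_i$ is the travel time from $c_1$ to $c_2$, and it matters only modulo $P$. The \textbf{margin} $m_i$ is the deadline of the route minus $\lambda_i$. A datagram may wait only just before it goes through $c_2$.

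\begin{definition}
An \textbf{assignment} gives to each route $i$ an integer offset $o_i$, the time at which its datagram enters $c_1$, and an integer waiting time $w_i\geq0$. It is \textbf{valid} if the sets $o_i+[\tau]$ are pairwise disjoint modulo $P$, and so are the sets $o_i+d_i+w_i+[\tau]$.
\end{definition}

\noindent\textbf{Periodic Assignment for Low Latency} (\pall)

\noindent\textbf{Input:} Integers $P$ and $\tau$, delays $(d_i)_{i\in[n]}$ and margins $(m_i)_{i\in[n]}$.

\noindent\textbf{Question:} Is there a valid assignment with $w_i\leq m_i$ for all $i$?
\medskip

We call such an assignment a \textbf{solution}. The problem \pazl is the case where all margins are zero. In \wta, the offsets are part of the input. The three problems are clearly in \NP. We always assume that the \textbf{load} $n\tau/P$ is at most one and that $m_i\geq0$, since both are necessary. We may also assume $m_i<P$, since waiting times can be reduced modulo $P$. Given $o_i$, the \textbf{window} of route $i$ is the cyclic interval from $o_i+d_i$ to $o_i+d_i+m_i$, both taken modulo $P$. It is the set of times at which the datagram may enter $c_2$.

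Let $\mu$ be the minimum of $\max_i w_i$ over all valid assignments. The problem \mintra of~\cite{BGS} asks for the minimum of $\max_i(\lambda_i+w_i)$. The arcs $(c_2,t_i)$ play no role in collisions, so any list of delays is realized by a network whose routes all have the same length $\lambda$. For this network, the optimum of \mintra is $\lambda+\mu$, and \pall with the common deadline $\lambda+w$ asks whether $\mu\leq w$.

\section{Hardness of \texttt{PALL} and \texttt{PAZL} on Star Routed Networks}\label{sec:hard}

We reduce from the following problem, which is strongly \NP-complete~\cite{YHL}.

\medskip
\noindent\textbf{Restricted Numerical 3-Dimensional Matching} (\rndm)

\noindent\textbf{Input:} Integers $b_1,\dots,b_{n-1}$ and $T$, with $\sum_i b_i+n(n-1)=(n-1)T$.

\noindent\textbf{Question:} Are there permutations $p,q$ of $\{1,\dots,n-1\}$ with $b_i+p(i)+q(i)=T$ for all $i$?
\medskip

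Set $e_0=n-1$, and $e_i=n-1-T+b_i$ for $i\geq1$. Then $\sum_{i\in[n]}e_i=0$. The instance is positive if and only if
\begin{equation}\label{eq:diff}
\text{there are permutations $\pi,\sigma$ of $[n]$ such that $\sigma(i)-\pi(i)=e_i$ for all $i\in[n]$.}
\end{equation}
Indeed, the value of $e_0$ forces $\pi(0)=0$ and $\sigma(0)=n-1$, and the other values correspond through $\pi(i)=p(i)$ and $\sigma(i)=n-1-q(i)$. We may assume $|e_i|<n$ for all $i$, since otherwise the instance is negative.

The idea is to use the delays $\tau e_i$. With $P=n\tau$, this would encode the equations of~\eqref{eq:diff} modulo $n$, and these always have a solution (see Theorem~\ref{th:hall}). We take instead $P=n\tau+S$, with $0<S\leq\tau/2$. A datagram whose trip crosses the $S$ idle tics is then out of phase with the others, and this prevents wrapping around the period.

A valid assignment may spread its idle tics anywhere, and it may use waiting times to correct phases. The next lemma controls both effects. A \textbf{staircase} is a nondecreasing function $u:\mathbb Z\to\mathbb Z$ such that $u(k+n)=u(k)+S$ for all $k$.

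\begin{lemma}\label{lem:rigid}
Let $P=n\tau+S$ with $S\geq0$. Let $e_0,\dots,e_{n-1}$ be integers of sum zero with $|e_i|<n$. Consider a valid assignment, and define $f_i$ by $d_i+w_i=\tau e_i+f_i$. Assume that $f_i-f_j<2\tau-3S$ for all $i,j$. Then there are staircases $u,v$ and integers $k_i$ such that the $k_i$ are distinct modulo $n$, the $k_i+e_i$ are distinct modulo $n$, and
\[ f_i=v(k_i+e_i)-u(k_i)\quad\text{for all } i\in[n].\]
\end{lemma}

\begin{proof}
Let $(x(k))_{k\in\mathbb Z}$ list in increasing order the integers congruent to some $o_i$ modulo $P$. Validity gives $x(k+1)\geq x(k)+\tau$ and $x(k+n)=x(k)+P$. Hence $u(k)=x(k)-k\tau$ is a staircase. Define $y(l)$ and the staircase $v(l)=y(l)-l\tau$ in the same way from the times $o_i+d_i+w_i$.

Let $k_i$ and $l_i$ satisfy $x(k_i)=o_i$ and $y(l_i)=o_i+d_i+w_i$. The $k_i$ are distinct modulo $n$, and so are the $l_i$. With $\gamma_i=l_i-k_i-e_i$, we have
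\begin{equation}\label{eq:gamma}
f_i=\tau\gamma_i+v(l_i)-u(k_i).
\end{equation}
Adding the same multiple of $n$ to $k_i$ and $l_i$ preserves these properties and the value of $\gamma_i$.

Suppose that $\gamma_i\geq\gamma_j+2$ for some $i,j$. We may assume $l_j<l_i<l_j+n$. Then $v(l_i)\geq v(l_j)$, and
\[k_i-k_j=(l_i-l_j)+(e_j-e_i)-(\gamma_i-\gamma_j)<3n,\]
so $u(k_i)-u(k_j)\leq3S$. Equation~\eqref{eq:gamma} gives $f_i-f_j\geq2\tau-3S$, a contradiction.

Thus all the $\gamma_i$ belong to $\{\gamma,\gamma+1\}$, where $\gamma$ is their minimum. Their sum is divisible by $n$, because $\sum l_i\equiv\sum k_i \pmod n$ and $\sum e_i=0$. The number of indices with $\gamma_i=\gamma+1$ is therefore divisible by $n$. It is less than $n$, so it is zero. It remains to replace $v$ by the staircase $l\mapsto v(l+\gamma)+\tau\gamma$.
\end{proof}

\begin{theorem}\label{th:hard}
Fix integers $\tau$, $w$ and $W$ such that $0\leq w\leq W$ and $2W-w\leq\tau-2$. For star routed networks with datagrams of size $\tau$, it is \NP-hard to distinguish $\mu\leq w$ from $\mu>W$, even when $P=n\tau+W-w+1$.
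\end{theorem}

\begin{proof}
Let $S=W-w+1$, so that the hypothesis reads $w+2S\leq\tau$. From an instance of \rndm, we build the network with $n$ routes, period $P=n\tau+S$, and delays
\[ d_0=\tau e_0-w,\qquad d_i=\tau e_i\quad(i\geq1).\]
The travel times are the residues of these numbers modulo $P$. We compute with the unreduced values.

Assume that~\eqref{eq:diff} holds. Set $o_i=\tau\pi(i)$ for all $i$, $w_0=w$, and $w_i=0$ for $i\geq1$. Datagram $i$ enters $c_1$ at time $\tau\pi(i)$ and $c_2$ at time $\tau\sigma(i)$. The assignment is valid, so $\mu\leq w$.

Conversely, consider a valid assignment with all waiting times at most $W$. In the notation of Lemma~\ref{lem:rigid}, $f_0=w_0-w$, and $f_i=w_i$ for $i\geq1$. Hence
\[ -w\leq f_0\leq S-1,\qquad 0\leq f_i\leq W\quad(i\geq1).\]
Every difference $f_i-f_j$ is at most $W+w=2w+S-1<2\tau-3S$, so the lemma applies. Translating the $k_i$ and the arguments of $u$ and $v$ by a common integer, we may assume $k_0=0$. We may then reduce each $k_i$ modulo $n$, so that $i\mapsto k_i$ is a permutation of $[n]$.

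Since $e_0=n-1$, we have
\[ v(-1)-u(0)=v(n-1)-S-u(0)=f_0-S<0.\]
If $k_i+e_i<0$ for some $i\geq1$, then monotonicity gives $f_i\leq v(-1)-u(0)<0$, which is false. Hence the integers $k_i+e_i$ are all nonnegative. They are distinct, and their sum is $\sum k_i=n(n-1)/2$. They are therefore exactly $0,\dots,n-1$, and~\eqref{eq:diff} holds with $\pi(i)=k_i$ and $\sigma(i)=k_i+e_i$.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $\tau\geq2$. The following holds on star routed networks, even if all routes have the same length.
\begin{enumerate}
\item \pazl is strongly \NP-complete.
\item For each $w\in\{0,\dots,\tau-2\}$, \pall with all margins equal to $w$ is strongly \NP-complete.
\item It is \NP-hard to approximate \mintra with an additive error smaller than $\lfloor\tau/2\rfloor$, and to approximate $\mu$ within any factor.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first two items, take $W=w$ in Theorem~\ref{th:hard}. All numbers in the constructed instance are $O(n)$. For the third item, take $w=0$ and $W=\lfloor\tau/2\rfloor-1$.
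\end{proof}

\section{Polynomial-Time Algorithms}\label{sec:poly}

\subsection{Assignments with Short Waiting Times}

Guiraud and Strozecki~\cite{GS} showed that one can pass to datagrams of size one either by doubling the load or by adding waiting times. We interpolate between these two reductions and combine them with a theorem of Marshall Hall.

\begin{theorem}[M.~Hall~\cite{Hall}]\label{th:hall}
Let $a_0,\dots,a_{n-1}$ be integers. There is a permutation $\pi$ of $[n]$ such that the numbers $\pi(i)+a_i$ are distinct modulo $n$ if and only if $\sum a_i\equiv0\pmod n$.
\end{theorem}

Hall's proof is an exchange procedure, which finds $\pi$ in $O(n^2)$ steps.

\begin{theorem}\label{th:slots}
Every star routed network with $P\geq n\tau$ has a valid assignment whose waiting times are at most $w=\max(0,\lceil2\tau-P/n\rceil)$. It can be computed with $O(n^2)$ arithmetic operations.
\end{theorem}

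\begin{proof}
Let $L=P/n\geq\tau$. Write $d_i+\tau=q_iL+\rho_i$, with $q_i$ an integer and $0\leq\rho_i<L$. Number the routes so that $\rho_0\leq\dots\leq\rho_{n-1}$. Let $t\in[n]$ be the residue of $\sum q_i$ modulo $n$, and let $\theta=\rho_t$. Set $a_i=q_i-1$ for $i<t$, and $a_i=q_i$ for $i\geq t$. Then $\sum a_i\equiv0\pmod n$ and
\begin{equation}\label{eq:round}
a_iL+\theta\leq d_i+\tau\leq(a_i+1)L+\theta .
\end{equation}

Take $\pi$ from Theorem~\ref{th:hall}. For route $i$, put $k=\pi(i)$ and $l=k+a_i$. We look for integer times $x$ and $y$ of entry in $c_1$ and $c_2$ such that
\[\lfloor kL\rfloor\leq x\leq\lfloor(k+1)L\rfloor-\tau,\qquad
\lfloor lL+\theta\rfloor\leq y\leq\lfloor(l+1)L+\theta\rfloor-\tau .\]
Both ranges are nonempty because $L\geq\tau$. Any such choice is free of collisions, since distinct routes have distinct values of $k$, and of $l$, modulo $n$.

The possible values of $y-x$ form an interval of integers. For all real $r,s$, we have $\lfloor s\rfloor\leq\lfloor r+s\rfloor-\lfloor r\rfloor\leq\lceil s\rceil$. By~\eqref{eq:round}, the largest value of $y-x$ is thus at least $\lfloor(a_i+1)L+\theta\rfloor-\tau\geq d_i$. The smallest is at most $\lceil(a_i-1)L+\theta\rceil+\tau\leq d_i+w$. Hence we can choose $x$ and $y$ with $d_i\leq y-x\leq d_i+w$. We set $o_i=x$ and $w_i=y-x-d_i$.
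\end{proof}

Since $w\leq\tau$, this approximates \mintra with additive error at most $\tau$, to be compared with the lower bound $\lfloor\tau/2\rfloor$ of Corollary~\ref{cor:hard}. It also gives a bufferless assignment at every load up to $1/2$.

No smaller function of $\tau$ and the load can replace $w$ for two routes. Let $P$ be even, with $2\tau\leq P\leq4\tau$, and take the delays $0$ and $P/2$. In a valid assignment, both $o_1-o_0$ and $o_1-o_0+P/2+w_1-w_0$ lie in $[\tau,P-\tau]$ modulo $P$. Hence $P/2+w_1-w_0$ is within $P-2\tau$ of a multiple of $P$, which forces $|w_1-w_0|\geq2\tau-P/2$.

\begin{proposition}\label{prop:one}
On star routed networks with $\tau=1$, \pall and \pazl can be solved in polynomial time.
\end{proposition}

\begin{proof}
If $P\geq2n$, Theorem~\ref{th:slots} gives a bufferless assignment. If $n<P<2n$, add $P-n$ dummy routes whose delays make the total delay divisible by $P$. Theorem~\ref{th:hall} then gives a bufferless assignment. If $P=n$, the same theorem shows that given waiting times extend to a valid assignment exactly when $\sum(d_i+w_i)\equiv0\pmod n$. Such waiting times exist within the margins if and only if $\sum m_i$ is at least the residue of $-\sum d_i$ modulo $n$.
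\end{proof}

\subsection{Choosing the Waiting Times}

Jobs of equal length on a line can be scheduled by solving difference constraints on the number of jobs started before each date, as done by D\"urr and Hurand~\cite{DH}. The same method works on a period.

\begin{proposition}\label{prop:wta}
On star routed networks, \wta can be solved in polynomial time.
\end{proposition}

\begin{proof}
We first check that the offsets create no collision in $c_1$. Let $C$ be the set of residues modulo $P$ of the numbers $o_i+d_i+j\tau$, for $i,j\in[n]$.

Consider a solution of minimum total waiting time. If $w_i>0$, some datagram enters $c_2$ exactly $\tau$ tics before datagram $i$, since otherwise $w_i$ could be decreased. By following these predecessors, we reach a route with waiting time zero in fewer than $n$ steps. Indeed, otherwise the datagrams we meet all wait and fill the period, and their waiting times could be decreased together. Hence all entry times in $c_2$ belong to $C$.

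We therefore look for a set $Z\subseteq C$ of $n$ entry times such that:
\begin{enumerate}
\item each cyclic interval of $\tau$ tics that starts in $C$ contains at most one element of $Z$;
\item each cyclic interval from the first tic of a window to the last tic of a window contains at least as many elements of $Z$ as it contains windows.
\end{enumerate}
The first condition excludes collisions. A union of windows is either the whole period or a disjoint union of intervals of the second kind, with each of its windows inside one of them. By the marriage theorem, the second condition thus holds exactly when the windows have distinct representatives in $Z$.

Let $F_j$ be the number of elements of $Z$ among the $j$ smallest elements of $C$. The number of elements of $Z$ in a given cyclic interval has the form $F_b-F_a$ or $n+F_b-F_a$. Together with $0\leq F_{j+1}-F_j\leq1$ and $F_{|C|}-F_0=n$, we obtain $O(n^2)$ difference constraints with integer bounds. The Bellman--Ford algorithm finds an integer solution or proves that there is none. A bipartite matching then gives the waiting times.
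\end{proof}

\section{A Faster FPT Algorithm for \texttt{PALL}}\label{sec:fpt}

\begin{theorem}\label{th:fpt}
For every $\varepsilon>0$, there is a deterministic algorithm that solves any instance $I$ of \pall on a star routed network with $n$ routes in time $O((n!)^{1/3+\varepsilon}\,|I|^{O(1)})$.
\end{theorem}

We cut a solution into $k$ pieces, each taken from a list of roughly $(n!)^{1/k}$ candidates. Whether pieces can be assembled depends only on comparisons between times. We turn these comparisons into equalities, which yields a join of $k$ tables, and we show that this join can be evaluated with exponent about $k/3$. The integer $k$ is a large constant depending on $\varepsilon$. The constants in $O_k(\cdot)$ may depend on it.

\subsection{Connected Assignments}

We first extend the compact assignments of~\cite{BGS} to nonzero margins. The \textbf{contact graph} of a solution has two nodes for each route $i$: a node $X_i$ with time $o_i$, and a node $Y_i$ with time $o_i+d_i+w_i$. Times are taken modulo $P$. Two $X$-nodes, or two $Y$-nodes, are adjacent if their times differ by $\pm\tau$. The nodes $X_i$ and $Y_i$ are adjacent if $w_i\in\{0,m_i\}$. All degrees are at most three.

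\begin{lemma}\label{lem:connected}
A positive instance of \pall has a solution whose contact graph is connected.
\end{lemma}

\begin{proof}
Take a solution with the fewest components, and suppose that a component $C$ is not the whole graph. Add one to the time of every node of $C$. No collision appears, because no node outside $C$ comes exactly $\tau$ tics after a node of $C$ of the same type. A waiting time $w_i$ changes, by one, only if $C$ contains exactly one of $X_i$ and $Y_i$, and in that case we had $0<w_i<m_i$. We thus obtain a solution, in which all former edges are present.

By minimality, $C$ is still a component, so the shift can be repeated forever. If $C$ separates some $X_i$ from $Y_i$, then $w_i$ eventually leaves $[0,m_i]$. Otherwise, $C$ contains some $X_i$ and misses some $X_j$, and these two routes eventually collide in $c_1$. Both cases are contradictions.
\end{proof}

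A \textbf{piece} on a set $R$ of routes consists of an offset in $[P]$ for each route of $R$, and of a set of entry times in $c_2$, also in $[P]$. These entry times are not attached to routes, and they may be used by routes outside $R$. Pieces on the classes $R_1,\dots,R_k$ of a partition of $[n]$ \textbf{form a solution} if their offsets create no collision in $c_1$, their entry times create no collision in $c_2$, and the $n$ windows have distinct representatives among these entry times. In that case the instance is positive.

\begin{lemma}\label{lem:lists}
For every $R\subseteq[n]$, one can generate a list $\mathcal L(R)$ of at most $|R|!\,2^{O_k(n)}$ pieces on $R$, in polynomial time per piece, with the following property. If the instance is positive, there are a partition $R_1,\dots,R_k$ of $[n]$ with $|R_a|\leq n/k+2\lceil n/k^2\rceil$, and pieces in $\mathcal L(R_1),\dots,\mathcal L(R_k)$ that form a solution and have $n$ entry times in total.
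\end{lemma}

\begin{proof}
Take a solution given by Lemma~\ref{lem:connected}, translated so that $o_0=0$, and a spanning tree of its contact graph. Along an edge of the tree, the time changes by $\pm\tau$, or, for the edge $X_iY_i$, by $\pm d_i$ or $\pm(d_i+m_i)$. Hence every time belongs to the set $\Omega$ of residues of the sums
\[ j\tau+\sum_{i\in[n]}\eta_i,\qquad |j|\leq2n,\quad \eta_i\in\{0,\pm d_i,\pm(d_i+m_i)\}.\]
This set has at most $(4n+1)5^n$ elements.

Let $s=\lceil n/k^2\rceil$. Root the tree at a leaf, so that each node has at most two children. While at least $s$ nodes remain, detach a minimal rooted subtree with at least $s$ nodes. Such a subtree has fewer than $2s$ nodes. Counting the remainder, we obtain at most $2k^2+1$ subtrees. Distribute them one by one among $k$ groups, always choosing a group with the fewest $X$-nodes. Each group receives at most $n/k+2s$ $X$-nodes. The $X$-nodes of group $a$ define $R_a$ and its offsets, and its $Y$-nodes define its entry times. These $k$ pieces form a solution.

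Such a piece on a set $R$ is determined by the following data:
\begin{itemize}
\item an unlabeled rooted forest with at most $2n$ nodes and at most $2k^2+1$ roots;
\item the type, $X$ or $Y$, of each node, and which of the six kinds of time change each edge carries;
\item an element of $\Omega$ for each root;
\item a bijection between the $X$-nodes and $R$.
\end{itemize}
Indeed, for an edge between an $X$-node and a $Y$-node, the index $i$ is read on the $X$-node. The first three items allow $2^{O_k(n)}$ choices and the last allows $|R|!$. We let $\mathcal L(R)$ consist of the pieces described by all these choices.
\end{proof}

\subsection{From Comparisons to Equalities}

The next lemma is Bentley's multidimensional divide and conquer~\cite{Bentley}, in a form that records the groups it compares. Vector domination was used for exact exponential algorithms, with two lists, by Impagliazzo, Lovett, Paturi and Schneider~\cite{ILPS}.

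\begin{lemma}\label{lem:blocks}
Let $A$ and $B$ be lists of vectors of $\mathbb Z^D$ with $|A|+|B|\leq2^H$, and let $\Delta=\binom{H+D}{D}$. The set of pairs $(\alpha,\beta)\in A\times B$ with $\alpha\leq\beta$ in every coordinate is a union of \textbf{blocks} $A'\times B'$, such that each vector occurs in at most $\Delta$ blocks. The blocks can be computed in time $2^H\Delta$, times a polynomial in $H$, $D$ and the bit size of the coordinates.
\end{lemma}

\begin{proof}
If a list is empty, which is the case when $H=0$, output nothing. Otherwise, if $D=0$, output $A\times B$. In the remaining case, sort all vectors by their last coordinate, putting those of $A$ first in case of a tie, and cut the sorted list into two halves. Recurse on each half, with parameters $(H-1,D)$. Recurse also on the vectors of $A$ in the first half and the vectors of $B$ in the second half, without their last coordinate, with parameters $(H,D-1)$.

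The only pairs left out have $\alpha$ in the second half and $\beta$ in the first, and they violate the last inequality. Each vector enters at most one call of each of the two kinds. By Pascal's rule, it occurs in at most $\Delta$ blocks and at most $2\Delta-1$ calls.
\end{proof}

\subsection{Joining the Tables}

Let $E$ be the set of unordered pairs of elements of $\{1,\dots,k\}$, and let $E_a$ be the set of the $k-1$ pairs that contain $a$. We need to solve the following problem.

\medskip
\noindent\textbf{Pairwise Join}

\noindent\textbf{Input:} Tables $T_1,\dots,T_k$, where $T_a$ is a set of at most $N$ tuples indexed by $E_a$.

\noindent\textbf{Question:} Is there a tuple indexed by $E$ whose restriction to $E_a$ is in $T_a$ for every $a$?
\medskip

This is a Boolean conjunctive query, whose hypergraph $\mathcal H_k$ has vertex set $E$ and hyperedges $E_1,\dots,E_k$. A \emph{tree decomposition} of a hypergraph is a tree of vertex sets, called bags, such that each hyperedge lies in a bag and the bags containing any given vertex form a subtree. Marx's \emph{submodular width}~\cite{Marx}, denoted by $\subw$, is the least $\omega$ with the following property. For every monotone submodular function $h$ on vertex sets, with $h(\emptyset)=0$ and $h\leq1$ on hyperedges, some tree decomposition has $h\leq\omega$ on all its bags.

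\begin{theorem}[Abo Khamis, Ngo and Suciu~\cite{ANS}]\label{th:panda}
A fixed Boolean conjunctive query with hypergraph $\mathcal H$ can be decided deterministically, on tables of at most $N$ tuples, in time $O\big((N+N^{\subw(\mathcal H)})(\log N)^{c}\big)$, where $c$ and the implied constant depend only on the query.
\end{theorem}

\begin{lemma}\label{lem:width}
$\subw(\mathcal H_k)\leq k/3+O(\sqrt{k\log k})$.
\end{lemma}

\begin{proof}
Fix $h$ as in the definition. For an ordering $a_1,\dots,a_k$ of $\{1,\dots,k\}$, let $\delta_j$ be the set of pairs with exactly one element in $\{a_1,\dots,a_j\}$. The bags $\delta_{j-1}\cup E_{a_j}$, for $1\leq j\leq k$, form a tree decomposition along a path: for $i<j$, the pair $\{a_i,a_j\}$ lies exactly in the bags $i,\dots,j$. The value of $h$ on bag $j$ is at most $h(\delta_{j-1})+1$. It is thus enough to find an ordering for which every $h(\delta_j)$ is small.

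Choose the ordering uniformly at random, and let $\varphi_j$ be the expectation of $h(\delta_j)$. We claim that $\varphi_j\leq(k+1)/3$. Since $\varphi_j=\varphi_{k-j}$ and $\varphi_0=0$, we may assume $1\leq j\leq k/2$.

For $0\leq t<k$, let $g(t)$ be the mean of $h(F)$, where $a$ is uniform and $F$ is a uniform $t$-element subset of $E_a$. We have $g(0)=0$, and $g$ is concave by submodularity. The set $\delta_j$ is the union of the $j$ sets $\delta_j\cap E_{a_i}$, for $i\leq j$, each distributed as $F$ with $t=k-j$. Hence
\begin{equation}\label{eq:first}
\varphi_j\leq j\,g(k-j).
\end{equation}

For a second bound, let $G_t=E_{a_1}\cup\dots\cup E_{a_t}$. Submodularity gives
\[h(G_{t+1})-h(G_t)\leq 1-h(G_t\cap E_{a_{t+1}}),\]
and the last term has mean $g(t)$. Moreover $\delta_j\subseteq G_j$, and concavity gives $g(t)\geq t\,g(k-j)/(k-j)$ for $t\leq k-j$. Using~\eqref{eq:first} in the last step, we get
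\[\varphi_j\leq\sum_{t=0}^{j-1}(1-g(t))\leq j-\frac{j(j-1)}{2(k-j)}\,g(k-j)\leq j-\frac{j-1}{2(k-j)}\,\varphi_j .\]
Therefore
\[\varphi_j\leq\frac{2j(k-j)}{2k-j-1}\leq\Big(1+\frac1k\Big)\frac{2j(k-j)}{2k-j}\leq\frac{k+1}{3},\]
where the last inequality is equivalent to $(k-2j)(2k-3j)\geq0$. This proves the claim.

Exchanging two elements $a,b$ of the ordering modifies $\delta_j$ only inside $E_a\cup E_b$, so it changes $h(\delta_j)$ by at most $2$. The martingale obtained by revealing $a_1,a_2,\dots$ in turn thus has increments bounded by $2$. By Azuma's inequality, $h(\delta_j)$ exceeds $\varphi_j+3\sqrt{k\ln k}$ with probability at most $k^{-9/8}$. By a union bound, some ordering avoids this event for all $j\in[k]$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{th:fpt}]
We try the at most $k^n$ partitions $R_1,\dots,R_k$ that satisfy the size bound of Lemma~\ref{lem:lists}. Fix one of them.

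\emph{Patterns.} A piece defines three families of cyclic intervals: those used by its routes in $c_1$, the windows of its routes, and the intervals of $\tau$ tics that start at its entry times in $c_2$. The first and last tics of these intervals are its \textbf{key times}. The pieces given by Lemma~\ref{lem:lists} have at most $6n$ key times in total.

A \textbf{pattern} consists of subsets $K_a,U_a,V_a,Z_a,M_a$ of $[6n]$, for $1\leq a\leq k$. We require that each of the families $(U_a)$, $(V_a)$ and $(M_a)$ is pairwise disjoint, and that $\bigcup M_a\subseteq\bigcup Z_a$. There are $2^{O_k(n)}$ patterns, and we try them all.

Consider a piece of $\mathcal L(R_a)$ with exactly $|K_a|$ key times. Rename these times, in increasing order, by the elements of $K_a$. Renaming the endpoints turns its intervals into cyclic intervals of $[6n]$. The piece \textbf{fits} the pattern if, after renaming:
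\begin{itemize}
\item its intervals in $c_1$ are pairwise disjoint and contained in $U_a$;
\item its intervals in $c_2$ are pairwise disjoint and contained in $V_a$, and $Z_a$ is the set of their first elements;
\item its windows have distinct representatives in $M_a$.
\end{itemize}
This can be tested in polynomial time, and we discard the pieces that do not fit. Two fitting pieces, on $R_a$ and $R_b$, \textbf{agree} if every key time of one compares ($<$, $=$ or $>$) with every key time of the other as their new names do.

Suppose that $k$ fitting pieces, one on each $R_a$, agree pairwise. Their renamings then combine into one strictly increasing map, defined on all their key times. Under such a map, a key time belongs to a cyclic interval with key endpoints if and only if the same holds after renaming. Disjointness is also unchanged, since two cyclic intervals meet exactly when one contains the first element of the other. The conditions on the pattern therefore imply that the pieces form a solution.

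Conversely, take the pieces given by Lemma~\ref{lem:lists}, and rename each key time by its rank among all key times. Define $K_a,U_a,V_a,Z_a$ from the renamed key times and intervals of piece $a$. Let $M_a$ consist of the names of the entry times used by the routes of $R_a$. This is a pattern, the pieces fit it, and they agree pairwise. It thus remains to decide, for a given pattern, whether there are $k$ fitting pieces that agree pairwise.

\emph{Tables.} Fix $a<b$, and fitting pieces $\alpha$ on $R_a$ and $\beta$ on $R_b$. Consider the key time of $\alpha$ named $r$. If $r\in K_b$, agreement requires it to be equal to the key time of $\beta$ named $r$. Otherwise, it must lie strictly between the key times of $\beta$ named by the predecessor and the successor of $r$ in $K_b$, when these exist. These conditions are also sufficient. Agreement is thus a conjunction of at most $12n$ inequalities, whose form depends only on the pattern. After changing signs, and adding one for strict inequalities, it says that an integer vector computed from $\alpha$ is at most an integer vector computed from $\beta$.

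Apply Lemma~\ref{lem:blocks} to each pair $\{a,b\}$, with $D\leq12n$ and $H=O_k(n\log n)$. The agreeing pairs of pieces are covered by blocks, and the number of blocks in which a piece occurs is at most
\[\Delta=\binom{H+12n}{12n}\leq\Big(\frac{e(H+12n)}{12n}\Big)^{12n}=2^{O_k(n\log\log n)}.\]
Number the blocks of each pair. Let $T_a$ be the set of tuples $(z_{\{a,b\}})_{b\neq a}$ for which a single fitting piece on $R_a$ occurs, for every $b\neq a$, in block number $z_{\{a,b\}}$ of the pair $\{a,b\}$. Two fitting pieces agree exactly when they occur in a common block. Hence $T_1,\dots,T_k$ is a positive instance of Pairwise Join if and only if there are $k$ fitting pieces that agree pairwise.

\emph{Running time.} Each table has at most $|\mathcal L(R_a)|\,\Delta^{k-1}$ tuples, which is at most
\[N=n^{(1+2/k)\,n/k}\;2^{O_k(n\log\log n)}.\]
The tables are built in time $N|I|^{O(1)}$. By Theorem~\ref{th:panda} and Lemma~\ref{lem:width}, the total time over all partitions and patterns is
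\[ n^{\left(1/3+O\left(\sqrt{(\log k)/k}\right)\right)n}\;2^{O_k(n\log\log n)}\;|I|^{O(1)} .\]
Since $n^n\leq e^n n!$, this is $O((n!)^{1/3+\varepsilon}|I|^{O(1)})$ when $k$ is large enough.

To output a solution, halve the lists repeatedly while keeping the answer positive. After $O_k(n\log n)$ further joins, one piece remains in each list, and a bipartite matching gives the waiting times.
\end{proof}

\section{Conclusion}

One shared full-duplex link is enough to make periodic scheduling strongly \NP-complete, as soon as datagrams last two tics. Unless $\mathsf{P}=\NP$, the polynomial-time heuristics of~\cite{BGS} therefore cannot be replaced by an exact polynomial-time algorithm. The load of our hard instances tends to one, which is consistent with the good behavior observed in~\cite{BGS,GS} at moderate loads.

Three questions remain. First, with a common margin $w$, \pall is \NP-complete for $w\leq\tau-2$ and always positive for $w\geq\tau$ at load at most one. We have not settled $w=\tau-1$ for $\tau\geq2$. Second, unless $\mathsf{P}=\NP$, the best additive error achievable in polynomial time for \mintra lies between $\lfloor\tau/2\rfloor$ and $\tau$, and we do not know its value. Third, we do not know whether \pazl or \pall can be solved on star routed networks in time $2^{O(n)}|I|^{O(1)}$.

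\end{document}
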